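\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{propo}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\ps}{\mathrm{p}_*}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dev}{dev}

\title{Where Free Features Come From:\\ Neural-Collapse Geometry of ReLU Networks under Imbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}

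\begin{document}
\maketitle

\begin{abstract}
The unconstrained-features model (UFM) treats the embeddings of a network as free variables. Under class imbalance it predicts the \emph{simplex-encoded-labels interpolation} (SELI) geometry. Does a network that computes its embeddings from inputs, and pays weight decay for doing so, follow this prediction? We answer this for the global minimizers of two-layer ReLU networks. The inputs consist of a low-dimensional signal and $p$ Gaussian coordinates, the sample size $n$ lies polynomially between $p$ and $p^2$, and the network needs only $\omega(n\log n)$ parameters. We prove that max-margin and ridge-regularized cross-entropy training both reduce to a UFM with one change: any function of the signal can be added to the logits at no cost. The free features describe the gap between training and test embeddings. We then give an explicit criterion for the logits to interpolate the simplex-encoded labels. It holds for uninformative inputs and all class proportions, where the geometry is that of the \emph{centered} label matrix. It fails for Gaussian mixtures with three or more affinely independent means, unless all pairs of classes are equally confusable. We also find the exact map from weight decay to the UFM regularizer, and a sharp threshold for minority collapse.
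\end{abstract}

\section{Introduction}\label{sec:intro}

Why should a neural network behave as though its embeddings were free variables? Why should a penalty on its weights act like a penalty on those embeddings? And what happens to the inputs, which such a description ignores?

These questions underlie most of the theory of \emph{neural collapse} \cite{NC}, which rests on the unconstrained-features model (UFM) \cite{mixon,fang,zhu}. Balanced data are a weak test of that model, since symmetry alone suggests the observed simplex. Imbalanced data are a much stronger test. For STEP imbalance, Thrampoulidis, Kini, Vakilian and Behnia \cite{SELI} proved that the max-margin UFM has logits equal to the simplex-encoded label (SEL) matrix $\hat Z$, whose $i$-th column is $e_{y_i}-\frac1k\ones$. If $\hat Z=V\Lambda U^T$, then the Gram matrices of classifiers and embeddings are $V\Lambda V^T$ and $U\Lambda U^T$. This is the SELI geometry.

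They left three questions about actual networks. They conjectured that trained networks approach SELI. They asked for conditions on the inputs under which a non-convex max-margin problem interpolates $\hat Z$. And they noted that it is unclear whether weight decay corresponds to any value of the UFM regularizer. We answer these questions for the global minimizers of two-layer ReLU networks on a broad family of high-dimensional data.

\medskip\noindent\textbf{Contributions.}
Our main result, Theorem~\ref{thm:main}, derives the UFM from the network. The optimal cost, the classifiers and the class-mean embeddings are asymptotically those of an \emph{offset UFM}. In this model, whatever can be predicted from the signal is free, and the remainder is charged as in the UFM. The embeddings of the model describe how the network's training embeddings differ from its test embeddings.

Theorem~\ref{thm:SEL} then decides SEL interpolation by the sign of one explicit number $\Gamma$. When $\Gamma<0$, the logits converge to $\hat Z$ and the classifier Gram matrix is the square root of a class-confusion matrix. The mean \emph{test} logits of every class can then be read off from the classifiers. When $\Gamma>0$, the logits stay away from $\hat Z$. Both cases occur. In particular, SEL interpolation survives every imbalance when the inputs are uninformative, but it is not invariant across input distributions.

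Finally, weight decay $\la$ acts as the UFM regularizer $\la/(\kappa\sqrt p)$ for an explicit constant $\kappa\approx0.478$. Table~\ref{table:intro} summarizes the results.

\begin{table}[t]\centering\small
\begin{tabular}{|l|l|l|}\hline
\textbf{Model and data} & \textbf{Max-margin logits} & \textbf{Classifier geometry}\\\hline
UFM, STEP imbalance \cite{SELI} & $\hat Z$ & SVD of $\hat Z$\\\hline
ReLU net, general signal & $\hat Z$ if $\Gamma<0$, not if $\Gamma>0$ & offset UFM [Thms.~\ref{thm:main}, \ref{thm:SEL}]\\
ReLU net, uninformative inputs & $\hat Z$ & SVD of centered $\hat Z$ [Cor.~\ref{cor:random}]\\
ReLU net, heavy label noise & $\hat Z$ & SELI, flattened sizes [Cor.~\ref{cor:noise}]\\\hline
\end{tabular}
\caption{The UFM prediction and the limits proved here.}\label{table:intro}
\end{table}

\medskip\noindent\textbf{Why more examples than dimensions?}
Linearly independent inputs let the first layer assign any pre-activation to any example, so features are almost free by assumption. With $n\gg p$ this is false: the embedding matrix has $dn$ entries and only about $dp$ degrees of freedom. The MNIST and CIFAR10 experiments of \cite{SELI} have $p<n<p^2$. In this range we find that the UFM arises from a central-limit effect. The best correlation that a neuron can have with a label pattern depends only on the Euclidean norm of that pattern, once linear effects are removed.

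\subsection{Related works}
Within the UFM, imbalance was first studied in \cite{fang}, which discovered minority collapse. Hong and Ling \cite{HL1} include a bias and find the sharp threshold for it. Dang et al.\ \cite{dang} constrain the features to be nonnegative, as a model of ReLU, and obtain orthogonal class means. Garrod et al.\ \cite{garrod} analyze gradient flow on the balanced UFM. All these works postulate the model.

The closest work beyond the UFM is \cite{HL2}. It studies shallow ReLU networks on balanced data with a penalty on the \emph{activations}, and leaves weight decay open. It shows that exact collapse in two layers requires linearly separable inputs, which ours are not. Collapse has also been proved for wide networks ending in linear layers \cite{jacot}, for normalized residual networks of diverging depth \cite{sukenik}, and for orthogonally separable data \cite{min}. Those results cover depth or dynamics, which ours do not. To our knowledge, no earlier work determines the imbalanced geometry of a weight-decayed nonlinear network on data that are not linearly separable. For linear classifiers, SEL interpolation was studied in \cite{wang}.

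\subsection{Organization}
Sec.~\ref{sec:setup} defines the data, the network and the offset UFM. Sec.~\ref{sec:main} states the reduction and its consequences for the max-margin problem. Sec.~\ref{sec:reg} treats finite weight decay, and Sec.~\ref{sec:out} discusses limitations. The Supplementary Material contains the proofs.

\medskip\noindent\textbf{Notation.}
We write $\sigma(t)=\max(t,0)$, $P=I_k-\frac1k\ones\ones^T$, and $z[c]$ for the $c$-th entry of $z$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Negative powers of a matrix with kernel $\mathrm{span}(\ones)$ are taken on $\ones^\perp$. ``Whp'' means with probability tending to one, and limits of random quantities are in probability. In the proofs, $C$ denotes constants independent of $n,p,d$.

\section{Problem setup}\label{sec:setup}

We observe $n$ i.i.d.\ examples $(x_i,y_i)$ with labels in $[k]$, for fixed $k\ge2$. The network has width $d$, embeddings $\sigma(Ax)\in\R^d$ and logits $f(x)=W^T\sigma(Ax)$. The columns $w_1,\dots,w_k$ of $W\in\R^{d\times k}$ are the classifiers. We study the max-margin problem
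\begin{equation}\label{eq:svm}
\min_{W,A}\ \tfrac12\|W\|^2+\tfrac12\|A\|^2\quad\text{sub.\ to}\quad f(x_i)[y_i]-f(x_i)[c]\ge1,\quad i\in[n],\ c\ne y_i,
\end{equation}
and, with $\mathrm{CE}(z,y)=\log\sum_ce^{z[c]-z[y]}$, the weight-decay problem
\begin{equation}\label{eq:ce}
\min_{W,A}\ \sum_{i\in[n]}\mathrm{CE}(f(x_i),y_i)+\tfrac\la2\|W\|^2+\tfrac\la2\|A\|^2 .
\end{equation}

\subsection{Data model}
The following is assumed throughout.

\begin{definition}[Signal-plus-nuisance data]\label{def:data}
The input is $x=(s,\xi)$, where $\xi\sim N(0,I_p)$ is independent of $(s,y)$. The pair $(s,y)$ has a fixed law, $s$ is sub-Gaussian, and $\eta_c(s):=\mathbb P(y=c\mid s)>0$ almost surely for all $c$. Either the last coordinate of $s$ equals $1$, which gives the hidden neurons biases, or $s=0$. As $p\to\infty$, for some fixed $\eps_0>0$,
\[
p^{1+\eps_0}\le n\le p^{2-\eps_0}\qquad\text{and}\qquad dp/(n\log n)\to\infty .
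\]
\end{definition}

This covers Gaussian mixtures with identity covariance and fixed means, Gaussian multi-index models with label noise, and random labels. The class proportions $\pi_c=\mathbb P(y=c)$ are arbitrary positive numbers summing to one. We write $\Pi=\diag(\pi)$, and $n_c$ for the class sizes.

Two scales will appear:
\begin{equation}\label{eq:kappa}
\kappa=\frac1{\sqrt{2\pi}}\int_0^1(1-q^2)^{-1/4}\,dq\approx0.478,\qquad \alpha=\frac1\kappa\sqrt{\frac np}.
\end{equation}
In \eqref{eq:ce} we take $\la=\la_0\kappa\sqrt{np}$ with $\la_0>0$ fixed. Up to positive factors, both problems minimize
\[
J_n(W,A)=\frac1n\sum_{i\in[n]}\ell(f(x_i),y_i)+\frac{\|W\|^2+\|A\|^2}{2\alpha}.
\]
For \eqref{eq:ce}, $\ell=\mathrm{CE}/\la_0$. For \eqref{eq:svm}, $\ell(z,y)$ is $0$ if $z[y]-z[c]\ge1$ for all $c\ne y$, and $+\infty$ otherwise. A \emph{near-minimizer} is a measurably chosen sequence of networks with $J_n\le\inf J_n+o_P(1)$. Global minimizers are a special case.

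\subsection{The offset UFM}
\begin{definition}[Offset UFM]
Minimize
\begin{equation}\label{eq:ufm}
\Jc(W_0,h,g)=\E\,\ell\big(W_0^Th(s,y)+g(s),\,y\big)+\tfrac12\|W_0\|^2+\tfrac12\E\|h(s,y)\|^2
\end{equation}
over $W_0\in\R^{k\times k}$ and measurable $\R^k$-valued functions $h,g$. Denote the optimal value by $\ps$.
\end{definition}

The feature $h$ may depend on the label and is penalized. The offset $g$ may not depend on the label and is free. With $g=0$ and $\E$ replaced by the training average, \eqref{eq:ufm} is the usual UFM in the variables $W=n^{1/4}W_0$ and $h_i=n^{-1/4}h(s_i,y_i)$.

\section{Global structure of the ReLU network: the offset UFM}\label{sec:main}

Let $\mu_c=\frac1{n_c}\sum_{i:y_i=c}\sigma(Ax_i)$ be the mean training embedding of class $c$. Let $\mu_c^{\rm test}=\E[\sigma(Ax)\mid y=c]$ be the mean over a fresh example. Let $\Delta\in\R^{d\times k}$ have columns $\mu_c-\mu_c^{\rm test}$. We compare two $2k\times2k$ matrices:
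\begin{align*}
\Gb_n&=\text{the Gram matrix of }\big[\,\alpha^{-1/2}W,\ \alpha^{1/2}\Delta\,\big],\\
\Gb(W_0,h)&=\text{the Gram matrix of }\big[\,W_0,\ \E[h\mid y=1],\dots,\E[h\mid y=k]\,\big].
\end{align*}

\begin{theorem}[The network solves the offset UFM]\label{thm:main}
Consider any near-minimizer of \eqref{eq:svm} or \eqref{eq:ce}.
\begin{enumerate}[label=(\roman*)]
\item Its cost satisfies $J_n\to\ps$.
\item The distance from $\Gb_n$ to $\{\Gb(W_0,h):(W_0,h,g)\text{ minimizes \eqref{eq:ufm}}\}$ tends to zero.
\end{enumerate}
\end{theorem}

We sketch the proof in Sec.~\ref{sec:sketch}. Three features of the statement deserve attention.

\medskip\noindent\textbf{Weight decay becomes the feature penalty.} The term $\|A\|^2$ turns into $\E\|h\|^2$, which counts each class in proportion to its size. This is the weighting that produces SELI.

\medskip\noindent\textbf{Free features measure a train--test gap.} Only deviations from the test embeddings are charged. They can have either sign, so the nonnegativity of ReLU leaves no constraint in \eqref{eq:ufm}.

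\medskip\noindent\textbf{Inputs enter through the posterior.} For fixed $W_0$, problem \eqref{eq:ufm} decouples over $s$. The limiting geometry therefore depends on the data only through the law of $\eta(s)$.

\subsection{When do the logits interpolate the simplex labels?}

For the rest of this section we consider the max-margin problem. Define
\[
\mathbf C=\E\big[(e_y-\eta(s))(e_y-\eta(s))^T\big],\qquad b_*(s,y)=\mathbf C^{-1/2}(e_y-\eta(s)),
\]
\[
\Gamma=\operatorname*{ess\,sup}_s\ \max_{y\in[k],\,c\ne y}\ b_*(s,y)[c].
\]
The matrix $\mathbf C$ is the Laplacian of the \emph{confusion graph}, in which classes $c,c'$ are joined with weight $\E[\eta_c\eta_{c'}]$. Its kernel is $\mathrm{span}(\ones)$. We measure the distance from the logits to the SEL matrix by
\[
\dev_n=\frac1n\sum_{i\in[n]}\|Pf(x_i)-Pe_{y_i}\|.
\]

\begin{theorem}[Criterion for SEL interpolation]\label{thm:SEL}
Consider any near-minimizer of \eqref{eq:svm}.
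\begin{enumerate}[label=(\roman*)]
\item If $\Gamma<0$, then $\dev_n\to0$, $\ps=\tr\mathbf C^{1/2}$, and
\[
\Gb_n\to\begin{bmatrix}\mathbf C^{1/2}&\mathbf C\Pi^{-1}\\ \Pi^{-1}\mathbf C&\Pi^{-1}\mathbf C^{3/2}\Pi^{-1}\end{bmatrix}.
\]
Moreover, the mean test logits of class $c$ satisfy
\begin{equation}\label{eq:test}
\E[Pf(x)\mid y=c]=Pe_c-\frac{\kappa^2p}{n_c}\,(W^TW)^2e_c+o_P(1).
\end{equation}
\item If $\Gamma>0$, then $\dev_n$ is whp bounded below by a positive constant.
\end{enumerate}
\end{theorem}

Equation \eqref{eq:test} ties geometry to generalization. The gap between the training and test logits of a class is the squared classifier Gram matrix divided by the class size. Evaluating it requires neither test data nor knowledge of $\eta$.

\subsection{How the geometry changes with imbalance and signal}

We begin with labels that are independent of the inputs. Experiments with such labels were used in \cite{zhu} to support the UFM.

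\begin{corollary}[Uninformative inputs: centered SELI]\label{cor:random}
If $\eta(s)\equiv\pi$, then $\Gamma<0$ for every $\pi$. Let $\hat Z(I_n-\frac1n\ones\ones^T)=V\Lambda U^T$ be the compact SVD of the centered SEL matrix. Let $M\in\R^{d\times n}$ have columns $\mu_{y_i}-\sum_c\frac{n_c}n\mu_c$. Then, up to relative error $o_P(1)$ in Frobenius norm,
\[
W^TW=\frac{V\Lambda V^T}{\kappa\sqrt p},\qquad W^TM=V\Lambda U^T,\qquad M^TM=\kappa\sqrt p\,U\Lambda U^T .
\]
\end{corollary}

Thus the predicted logits are right, but the predicted Gram matrices need centering. This is so even when $s=0$ and the network has no biases, because averaging random ReLU neurons produces a constant at negligible cost.

Centering matters. Take even $k\ge4$, with half of the classes $R$ times as likely as the others. In units of $\sqrt{n_{\min}}$, the singular value separating majorities from minorities is $\sqrt{(R+1)/2}$ in SELI. After centering it is $\varsigma=\sqrt{2R/(R+1)}$, while the other singular values remain $\sqrt R$ and $1$. The cosine between two minority classifiers therefore tends to
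\[
\frac{\varsigma-2}{k-2+\varsigma}<0\qquad\text{for every }R .
\]
In SELI this cosine is positive for $R>7$ and tends to one as $R\to\infty$.

\begin{corollary}[Label noise]\label{cor:noise}
Let the true class $t$ have probability $\tau_t>0$, and let $s=(e_t,1)$. With probability $\nu\in(0,1)$ the label is uniform on $[k]$, and otherwise it equals $t$.
\begin{enumerate}[label=(\roman*)]
\item If $\tau$ is uniform or $\nu$ is close enough to $1$, then $\Gamma<0$. In this case $W^TW/\alpha$ tends to a multiple of the uncentered SELI classifier Gram matrix for class sizes proportional to $(1-\nu)\tau_c+1/k$.
\item If $k\ge3$, $\tau$ is not uniform and $\nu$ is small enough, then $\Gamma>0$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Gaussian mixtures]\label{cor:gmm}
Let $k\ge3$ and $s=(s',1)$, where $s'\mid y\sim N(m_y,I)$ with affinely independent means. Then $\Gamma>0$ unless the weights $\E[\eta_c\eta_{c'}]$, $c\ne c'$, are all equal.
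\end{corollary}

\subsection{Proof sketch}\label{sec:sketch}
Let $\beta(s,y)$ have conditional mean zero given $s$. Consider the correlation $\sum_i\beta(s_i,y_i)\sigma(\theta^Tx_i)$ of a neuron with $\|\theta\|=1$. We reweight the examples by factors $1+o(1)$ to cancel its part that is linear in $\xi$. A Lindeberg argument compares the rest to a spherical spin glass. The Parisi formula then bounds the maximum by $\kappa\sqrt{np}\,\|\beta\|_{L^2}$ to leading order. Since the weights are positive, every dual certificate of the offset UFM becomes a dual certificate of the network. Perturbing the certificate by a class indicator identifies $\Delta$.

For the converse we build each neuron as a Gaussian random walk in $\R^p$. At every step we prescribe the variance seen by each of the $n$ examples. This is an ellipsoid-fitting problem, which we solve uniformly over the targets. Averaging such neurons fits any bounded function $v(s,y)$ on \emph{every} example, at cost about $\alpha\|v\|_{L^2}$. The two bounds match.

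\begin{remark}[Comparison to literature]
The sign-pattern certificate behind Theorem~\ref{thm:SEL} is that of \cite{SELI}, applied to $e_y-\eta(s)$. The order of the weight needed to memorize scalar labels is due to \cite{bubeck}, and \cite{MU} studies two-layer networks through a spin-glass surrogate. Our comparison step follows \cite{chatterjee}. The random walk is modeled on Subag's algorithm \cite{subag}. Ellipsoid fitting is understood up to its threshold $n\sim p^2/4$ \cite{BM,MW,cerda,KS}, and \cite{KS} also uses an interpolation estimate that is uniform over residuals. We need a version with the sharp radius for the targets, and prove it in Lemma~\ref{lem:ellipsoid}.
\end{remark}

\section{The role of regularization}\label{sec:reg}

Under imbalance, the UFM geometry depends on the regularization strength \cite{SELI}. It is therefore important to know which strength a network selects. By the rescaling after \eqref{eq:ufm}, the loss $\mathrm{CE}/\la_0$ corresponds to the UFM regularizer $\la_0\sqrt n$. Theorem~\ref{thm:main} thus gives the map
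\[
\la_{\rm UFM}=\frac{\la}{\kappa\sqrt p}\,,
\]
which does not depend on the width or on the labels. As an application, the UFM threshold for minority collapse found in \cite{HL1} becomes a statement about networks. Two classes of size about $n_a$ merge at weight decay $\la\sim\kappa\sqrt{pn_a}$.

\begin{propo}[Minority collapse in the network]\label{prop:minority}
Let $\eta(s)\equiv\pi$ and $\pi_a=\pi_{a'}$ for some $a\ne a'$. For any near-minimizer of \eqref{eq:ce}, $\|w_a-w_{a'}\|^2/\alpha$ converges to a constant. This constant is zero if and only if $\la_0^2\ge\pi_a$.
\end{propo}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to examine a minimizer of \eqref{eq:ufm}. Take $g\perp\ones$. Since CE is strictly convex on $\ones^\perp$, the minimizing $h_c=h(s,c)$ and $g$ do not depend on $s$. Put $z_c=W_0^Th_c+g$, $q_c=\mathrm{softmax}(z_c)$, $b_c=(e_c-q_c)/\la_0$ and $N=\sum_c\pi_cb_cb_c^T$. Stationarity gives $h_c=W_0b_c$ and $W_0=W_0N$, so $z_c\perp\ones$.

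The pair $(z,g)$ minimizes the convex function $\sum_c\pi_c\ell(z_c,c)+\|[\sqrt{\pi_c}(z_c-g)]_c\|_*$. Hence $z$ is unique. Also $N\preceq I$, because $[\sqrt{\pi_c}\,b_c]_c$ is a subgradient of the nuclear norm.

By uniqueness, $z$ is invariant under swapping $a$ and $a'$. Let $v=e_a-e_{a'}$, $m=v^Tz_a$ and $\delta=v^Tq_a\in(-1,1)$. Then $m$ and $\delta$ have the same sign, and symmetry gives
\[
b_a-b_{a'}=\tfrac{1-\delta}{\la_0}v,\qquad Nv=\tfrac{\pi_a(1-\delta)^2}{\la_0^2}v,\qquad mv=z_a-z_{a'}=\tfrac{1-\delta}{\la_0}W_0^TW_0v .
\]
So $\|W_0v\|^2=2m\la_0/(1-\delta)$ is the same for all minimizers. If it is positive, then $\delta>0$, and $W_0=W_0N$ forces $\la_0^2=\pi_a(1-\delta)^2<\pi_a$. If it is zero, then $\delta=0$, and $N\preceq I$ gives $\pi_a\le\la_0^2$.
\end{proof}

\section{Outlook}\label{sec:out}
In our setting the UFM describes the part of the labels that a network must memorize. When that part is all of the labels, a centered SELI geometry appears. Otherwise the geometry reflects which classes are confused with which.

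Our results concern global minimizers and near-minimizers of two-layer networks. We do not show that gradient descent finds them, so the conjecture of \cite{SELI} about trained deep networks remains open. We also do not claim that individual embeddings collapse. Theorem~\ref{thm:SEL} gives collapse of their projections on the classifiers. Finally, \eqref{eq:test} gives mean test logits rather than test errors, and we do not treat the boundary case $\Gamma=0$.

\appendix
\section*{Roadmap to the Supplementary Material}
Sec.~\ref{sec:lower} bounds what a single neuron can memorize (Proposition~\ref{prop:lower}). Sec.~\ref{sec:upper} constructs networks that attain this bound (Proposition~\ref{prop:upper}). Sec.~\ref{sec:proofs} derives the theorems and corollaries from these two propositions.

\section{What a single neuron can memorize}\label{sec:lower}

For a function $b$ of $(s,y)$ we write $b_i=b(s_i,y_i)$. For a bounded scalar function $\phi(s,y)$, put
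\[
D_\phi(\theta)=\alpha\Big(\frac1n\sum_i\phi_i\,\sigma(\theta^Tx_i)-\E\,\phi\,\sigma(\theta^Tx)\Big).
\]

\begin{propo}\label{prop:lower}
Let $b(s,y)\in\R^k$ be bounded with $\E[b\mid s]=0$. Let $\phi$ be bounded and $\eps>0$. Whp there are weights $\omega_i$ with $\max_i|\omega_i-1|\le(p/n)^{1/5}$ such that, for all $\theta$, all $w\in\R^k$ and all $\tau\in\R$,
\begin{equation}\label{eq:neuron}
\frac\alpha n\sum_i\omega_i\inp w{b_i}\sigma(\theta^Tx_i)+\tau D_\phi(\theta)
\le\tfrac12\|\theta\|^2+\tfrac12\E\big(\inp wb+\tau\phi\big)^2+(6\E\phi^2+1)\tau^2+\eps\|w\|^2 .
\end{equation}
\end{propo}

\subsection{Three auxiliary results}

\begin{lemma}[Chaining]\label{lem:chain}
Let $\vartheta$ range over a set of diameter $O(1)$ in dimension $O(p)$. Let $F_\vartheta$ be functions of one example whose sub-exponential norms satisfy $\|F_\vartheta\|_{\psi_1}\le C$ and $\|F_\vartheta-F_{\vartheta'}\|_{\psi_1}\le C\|\vartheta-\vartheta'\|$. Then $S(\vartheta)=\sum_i(F_\vartheta(x_i,y_i)-\E F_\vartheta)$ satisfies
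\[
\E\sup_\vartheta|S(\vartheta)|\le C'\sqrt{np},\qquad \E\sup_{\|\vartheta-\vartheta'\|\le\delta}|S(\vartheta)-S(\vartheta')|\le C'\sqrt{\delta np}.
\]
\end{lemma}
\begin{proof}
Chain along $2^{-j}$-nets, which have size $e^{O(jp)}$ for $j\ge1$. By Bernstein's inequality, the largest increment of length $O(2^{-j})$ between points of nets $j$ and $j+1$ has expectation $O(2^{-j}(\sqrt{njp}+jp))$. Sum over all $j$, or over $j\ge\log_2(1/\delta)$, and use $p\le n$.
\end{proof}

Let $\zeta(q)=(2\pi)^{-1/2}(1-q^2)^{-1/4}$, so that $\kappa=\int_0^1\zeta$.

\begin{lemma}[Gaussian bound]\label{lem:parisi}
Fix $K(q)=\sum_{j\ge0}k_jq^j$ with $k_j\ge0$ and $K''\le V\zeta^2$ on $[0,1)$. Let $X$ be a centered Gaussian process on the unit sphere of $\R^p$ with covariance $K(a^Ta')$. Then $\limsup p^{-1/2}\E\sup X\le\kappa\sqrt{V+6k_1}$.
\end{lemma}
\begin{proof}
We use the zero-temperature Parisi formula \cite[Theorem 1]{CS}, written in terms of the function $L(q)=L-\int_0^q\alpha$ of that paper. For polynomial $K$, it implies that every concave nonincreasing continuous $L:[0,1]\to(0,\infty)$ satisfies
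\begin{equation}\label{eq:parisi}
\lim_{p\to\infty} p^{-1/2}\E\sup X\le\frac12\Big(k_1L(0)+\int_0^1K''L+\int_0^1\frac1L\Big).
\end{equation}
Here $k_0$ does not affect $\E\sup X$. By rotation invariance, the term $k_1q$ acts as an external field of strength $\sqrt{k_1}(1+o_P(1))$.

For general $K$, we have $\sum_jjk_j<\infty$ because $\zeta^2$ is integrable. Since $1-q^j\le j(1-q)$ on $[-1,1]$, the Sudakov--Fernique inequality bounds the contribution of degrees above $J$ by $(p\sum_{j>J}jk_j)^{1/2}$. Letting $J\to\infty$ extends \eqref{eq:parisi}, with a $\limsup$.

The function $1/\zeta$ is concave and nonincreasing. Take $L=t/\zeta+\delta$ and let $\delta\downarrow0$. The bound becomes $\frac12(t\sqrt{2\pi}k_1+tV\kappa+\kappa/t)$. Optimize over $t>0$ and use $\sqrt{2\pi}/\kappa<6$.
\end{proof}

\begin{lemma}[Universality]\label{lem:lindeberg}
Let $\mathcal N$ be a set of size $e^{O(p)}$. Let $Y_1,\dots,Y_n$ be i.i.d.\ centered processes on $\mathcal N$ with uniformly sub-Gaussian marginals. Let $X$ be centered Gaussian with the covariance of $Y_1$. Then $\max_a\sum_iY_i(a)\le\sqrt n\,\E\max_aX(a)+o_P(\sqrt{np})$.
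\end{lemma}
\begin{proof}
Put $\gamma=(p/n)^{1/3}$ and $\Phi=\gamma^{-1}\log\sum_a\exp(\gamma\sum_iY_i(a))$. It exceeds the maximum by at most $O(p/\gamma)=o(\sqrt{np})$.

Replace the $Y_i$ one at a time by independent copies of $X$. Let $\langle\cdot\rangle$ be the Gibbs average formed from the other $n-1$ summands. Adding a summand $Y$ changes $\Phi$ by $\Lambda(\gamma)/\gamma$, where $\Lambda(t)=\log\langle e^{tY}\rangle$. The expectations of $\Lambda'(0)=\langle Y\rangle$ and $\Lambda''(0)=\langle Y^2\rangle-\langle Y\rangle^2$ depend only on the mean and covariance of $Y$.

For $t\in[0,1]$, Jensen's inequality gives $\langle|Y|^je^{tY}\rangle/\langle e^{tY}\rangle\le\langle|Y|^je^{|Y|}\rangle\langle e^{|Y|}\rangle$. The right side has bounded expectation by Cauchy--Schwarz, because $Y$ is independent of the Gibbs measure. Hence $\E|\Lambda'''(t)|$ and $\E\Lambda'(t)^2$ are bounded. The first bound shows that all replacements together change $\E\Phi$ by $O(n\gamma^2)=o(\sqrt{np})$. The second gives $\operatorname{Var}\Phi=O(n)$, by the Efron--Stein inequality.
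\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}
First restrict to $\|\theta\|\le1$ and $\|w\|^2+\tau^2=1$. Write $\theta=(u,\rho a)$, with $\rho\in[0,1]$ and $a$ a unit vector of $\R^p$. Put $\beta=\inp wb$ and $\sigma_\theta=\sigma(\theta^Tx)$. Fix a small $\eps'>0$.

\medskip\noindent\underline{\emph{A partition:}}
For $G\sim N(0,1)$, let $\iota_{u,\rho}(s)=\E_G[G\,\sigma(u^Ts+\rho G)]\in[0,\rho]$. The functions $\beta\iota_{u,\rho}$ form a compact subset of $L^2$ that does not depend on $p$. So there is a finite partition of the $(s,y)$-space into cells $Q$ of positive probability with
\begin{equation}\label{eq:cells}
\big\|\beta\iota_{u,\rho}-\E[\beta\iota_{u,\rho}\mid\text{cell}]\big\|_{L^2}\le\eps'\qquad\text{for all }w,u,\rho .
\end{equation}
Let $\mathcal L$ be the space of functions $\sum_Q1_Q(s,y)\,v_Q^T\xi$ with $v_Q\in\R^p$. Let $R_{w,\theta}$ be $\beta\sigma_\theta$ minus its $L^2$-projection on $\mathcal L$. That projection has $v_Q=\E[\beta\iota_{u,\rho}\mid Q]\,a$. Since $\E[b\mid s]=0$, we have $\E R_{w,\theta}=0$.

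The $\psi_2$ and $L^2$ norms are equivalent on $\mathcal L$, uniformly in $p$. Thus $R_{w,\theta}$ is bounded, and Lipschitz in $(w,\theta)$, in the $\psi_2$ norm.

\medskip\noindent\underline{\emph{The weights:}}
Let $\varrho=(p/n)^{1/5}$, so that $\sqrt{np}=n\varrho^{5/2}$. For each cell, minimize
\[
\sum_{i\in Q}\big(v^T\xi_i+\varrho\log\cosh(v^T\xi_i)\big)\qquad\text{over }\|v\|\le\varrho .
\]
On the boundary, the linear part is $O_P(n\varrho^{7/2})$. The other part is whp at least a constant times $n\varrho^3$. This follows from $\log\cosh(\varrho t)\ge\varrho^2\log\cosh t$ and Lemma~\ref{lem:chain}, applied over unit vectors. The value at $v=0$ is zero, so the minimizer $v_Q$ is whp interior.

Set $\omega_i=1+\varrho\tanh(v_Q^T\xi_i)$ for $i\in Q$. Stationarity says $\sum_{i\in Q}\omega_i\xi_i=0$. Hence weighted sums annihilate $\mathcal L$, and
\[
\sum_i\omega_i\beta_i\sigma(\theta^Tx_i)=\sum_iR_{w,\theta}(x_i,y_i)+\varrho\sum_i(T_vR_{w,\theta})(x_i,y_i),\qquad T_v=\sum_Q1_Q\tanh(v_Q^T\xi).
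\]
We have $R_{w,\theta}\perp\mathcal L$ and $|\tanh t-t|\le|t|^3$. Therefore $\E T_vR_{w,\theta}=O(\varrho^3)$ for every fixed $v$ with all $\|v_Q\|\le\varrho$. By Lemma~\ref{lem:chain} with parameter $(v,w,\theta)$, the last sum is $O_P(n\varrho^3+\sqrt{np})$ uniformly. After multiplication by $\varrho$ it is $o_P(\sqrt{np})$.

Since $\alpha/n=1/(\kappa\sqrt{np})$, the left side of \eqref{eq:neuron} is, uniformly,
\[
\frac1{\kappa\sqrt{np}}\sum_iF(x_i,y_i)+o_P(1),\qquad F=R_{w,\theta}+\tau(\phi\sigma_\theta-\E\phi\sigma_\theta).
\]

\medskip\noindent\underline{\emph{The covariance:}}
Fix $(w,\tau,u,\rho)$ and let $G=a^T\xi$. Then $F$ equals $(\beta+\tau\phi)\sigma(u^Ts+\rho G)$ plus an affine function of $G$, whose coefficients depend only on $(s,y)$. Expanding in Hermite polynomials of $G$ shows that $F$, as a process in $a$, has covariance $K(a^Ta')$ with nonnegative coefficients $k_j$. By \eqref{eq:cells},
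\[
k_1=\E\big(\E[FG\mid s,y]\big)^2\le2\eps'^2+2\tau^2\E\phi^2 .
\]
For $\rho>0$, the second derivative of $F$ in $G$ is a point mass of size $\rho(\beta+\tau\phi)$ at $-u^Ts/\rho$. By Gaussian integration by parts, $K''(q)$ is the expectation of $\rho^2(\beta+\tau\phi)^2$ times a value of the standard bivariate normal density with correlation $q$. That density is at most $\zeta(q)^2$. Hence $K''\le V\zeta^2$ with $V=\E(\beta+\tau\phi)^2$. This also holds trivially for $\rho=0$.

\medskip\noindent\underline{\emph{Conclusion:}}
Take a finite $\delta$-net of the parameters $(w,\tau,u,\rho)$, and a $\delta$-net of the sphere of size $e^{O(p)}$. Apply Lemmas~\ref{lem:parisi} and \ref{lem:lindeberg} on these nets. Lemma~\ref{lem:chain} and Markov's inequality control the discretization error, and $\delta$ is arbitrary. So whp the left side of \eqref{eq:neuron} is uniformly at most
\[
B:=(V+12\tau^2\E\phi^2)^{1/2}+5\eps'(\|w\|^2+\tau^2)^{1/2}.
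\]
The left side is positively homogeneous in $\theta$ and, separately, in $(w,\tau)$. For unrestricted parameters it is therefore at most $\|\theta\|B\le\frac12\|\theta\|^2+\frac12B^2$. Taking $\eps'$ small gives \eqref{eq:neuron}.\qed

\section{Networks that attain the bound}\label{sec:upper}

\begin{propo}\label{prop:upper}
Let $v(s,y)$ be a bounded scalar function, let $\eps>0$, and suppose $Np/(n\log n)\to\infty$. Whp there are $c_j\in\R$ and $a_j\in\R^p$, $j\in[N]$, such that
\[
\max_i\Big|\sum_jc_j\sigma(a_j^T\xi_i)-v_i\Big|\le\eps,\qquad\sum_j|c_j|\,\|a_j\|\le(1+\eps)\,\alpha\,\|v\|_{L^2}.
\]
\end{propo}

\subsection{Fitting ellipsoids to all small targets}

\begin{lemma}\label{lem:ellipsoid}
For each $\eps\in(0,1)$ there is $K$ such that the following holds whp. For every $r\in\R^n$ with $\|r\|\le(2-\eps)\sqrt p$ and $\|r\|_\infty\le p^{-\eps_0/3}$, there is a matrix $\Sigma$ with
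\[
0\preceq\Sigma\preceq(K/p)I,\qquad\tr\Sigma=1,\qquad\xi_i^T\Sigma\xi_i=1+r_i\quad\text{for all }i .
\]
\end{lemma}

\begin{proof}
For standard Gaussian vectors $\xi_i$ in $\R^m$, define
\[
\Lambda_{m,K}(\gamma)=\max\Big\{\sum_i\gamma_i(\xi_i^T\Sigma\xi_i-1):\ 0\preceq\Sigma\preceq(K/m)I,\ \tr\Sigma=1\Big\}.
\]
By convex separation, it suffices to show $\Lambda_{p,K}(\gamma)\ge\inp\gamma r$ for all $\gamma\in\R^n$ and all admissible $r$. Put $m_0=\lfloor p/\log^2p\rfloor$, $m=p-m_0$ and $\delta=p^{-\eps_0/6}$.

\medskip\noindent\underline{\emph{Flat vectors:}}
Call $\gamma$ \emph{flat} if $\|\gamma\|_\infty\le c_0\|\gamma\|/\sqrt p$. We claim that there are $K_0$ and $c_0>0$ such that, for large $p$,
\begin{equation}\label{eq:flat}
\E\Lambda_{m,K_0}(\gamma)\ge(2-\eps/4)\sqrt m\,\|\gamma\|\qquad\text{for all flat }\gamma .
\end{equation}
Choose $K_0$ so that the semicircle law on $[-2,2]$ has mass more than $2/K_0$ above $2-\eps/8$. By a diagonal argument, it suffices to treat sequences with $\|\gamma\|=1$ and $\sqrt m\|\gamma\|_\infty\to0$. Let $M=m^{-1/2}\sum_i\gamma_i(\xi_i\xi_i^T-I)$.

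Expand $m^{-1}\E\tr M^j$ by Wick's formula. A pairing with $a$ free coordinate indices and $b$ free example indices contributes $m^{a-1-j/2}\prod_{t\le b}\sum_i\gamma_i^{l_t}$, where $\sum_tl_t=j$. Centering forces $l_t\ge2$. The indices form a connected graph with $j$ edges, so $a+b\le j+1$. For $l\ge3$ we have $\sum_i|\gamma_i|^l=o(m^{1-l/2})$. Hence only trees with all $l_t=2$ survive, and each contributes $1$. As for equal weights \cite{BY}, they are counted by the semicircle moments.

Changing one $\xi_i$ moves the spectral distribution function of $M$ by $O(1/m)$. Its variance at any point is thus $O(n/m^2)=o(1)$. So whp at least $m/K_0$ eigenvalues exceed $2-\eps/8$, and we take $\Sigma$ to be the normalized projector on their eigenvectors. Otherwise we take $\Sigma=I/m$ and use that $m^{-1}\tr M\to0$ in $L^2$. This proves \eqref{eq:flat}.

By Jensen's inequality, setting entries of $\gamma$ to zero cannot increase $\E\Lambda_{m,K_0}(\gamma)$. In particular, this expectation is nonnegative.

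\medskip\noindent\underline{\emph{The largest coordinates:}}
For $S\subset[n]$ of size $m_0$, let $X_S$ have columns $\xi_i$, $i\in S$. Its least singular value is at least $\sqrt p/2$, except with probability $e^{-\Omega(p)}$. Since $n^{m_0}=e^{o(p)}$, this holds whp for all $S$. Given such an $X_S$ and signs $\varsigma\in\{\pm1\}^S$, put
\[
\Sigma_S=X_S(X_S^TX_S)^{-1}\diag(1+\varsigma)(X_S^TX_S)^{-1}X_S^T .
\]
Then $0\preceq\Sigma_S\preceq(8/p)I$ and $t:=\tr\Sigma_S\le8m_0/p=o(1)$. Also $\xi_i^T\Sigma_S\xi_i=1+\varsigma_i$ for $i\in S$.

Let $\mathcal T$ consist of the matrices $\Sigma_S+(1-t)\Sigma'$, where $\Sigma'X_S=0$, $0\preceq\Sigma'\preceq(K_0/m)I$ and $\tr\Sigma'=1$. They are admissible for $K=8+2K_0$. For $\gamma'$ supported off $S$, let
\[
F(\gamma')=\max_{\Sigma\in\mathcal T}\sum_{i\notin S}\gamma_i'(\xi_i^T\Sigma\xi_i-1),\qquad\text{so that}\qquad\E[F(\gamma')\mid X_S]=(1-t)\E\Lambda_{m,K_0}(\gamma').
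\]

\medskip\noindent\underline{\emph{Uniform concentration:}}
Fix a unit vector $\gamma'$, and replace each $\xi_i$, $i\notin S$, by its projection on the ball of radius $2\sqrt p$. Whp this changes no $\xi_i$, and it changes the conditional mean of $F$ by $e^{-\Omega(p)}$. The modified $F$ is $4K/\sqrt p$-Lipschitz in $(\xi_i)_{i\notin S}$ and $O(\sqrt n)$-Lipschitz in $\gamma'$.

By Gaussian concentration, it falls $\delta\sqrt p/2$ below its conditional mean with probability $e^{-\Omega(\delta^2p^2)}$. There are $e^{O(n\log p)}$ choices of $S$, $\varsigma$ and a point in a $p^{-2}$-net of unit vectors. Since $n\log p=o(\delta^2p^2)$, whp
\[
F(\gamma')\ge(1-t)\E\Lambda_{m,K_0}(\gamma')-\delta\sqrt p\,\|\gamma'\|\qquad\text{for all }S,\varsigma,\gamma' .
\]

\medskip\noindent\underline{\emph{All dual vectors:}}
Given $\gamma$, let $S$ index its $m_0$ largest entries in modulus, and let $\varsigma$ be their signs. Write $\gamma=\gamma_S+\gamma'$. Then $\Lambda_{p,K}(\gamma)\ge\|\gamma_S\|_1+F(\gamma')$, while $\inp{\gamma_S}r\le\delta^2\|\gamma_S\|_1$.

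If $\gamma'$ is flat, then $F(\gamma')\ge(2-\eps/2-\delta)\sqrt p\|\gamma'\|\ge\inp{\gamma'}r$, and we are done.

Otherwise,
\begin{equation}\label{eq:spiky}
\sqrt p\,\|\gamma'\|\le p\|\gamma'\|_\infty/c_0\le C\log^2\!p\ \|\gamma_S\|_1 .
\end{equation}
Let $\gamma''$ keep the entries of $\gamma'$ of modulus at most $\delta\|\gamma'\|/\sqrt p$. The other entries have $\ell_1$ norm at most $\sqrt p\|\gamma'\|/\delta$. Therefore
\[
\inp{\gamma'}r\le(2-\eps)\sqrt p\,\|\gamma''\|+\delta\sqrt p\,\|\gamma'\| .
\]
Either $\gamma''$ is flat, or $\|\gamma''\|\le\delta\|\gamma'\|/c_0$. In both cases, \eqref{eq:flat} and the Jensen observation give
\[
F(\gamma')\ge(2-\eps)\sqrt p\,\|\gamma''\|-C\delta\sqrt p\,\|\gamma'\|.
\]
By \eqref{eq:spiky}, $\Lambda_{p,K}(\gamma)-\inp\gamma r\ge(1-\delta^2-C\delta\log^2p)\|\gamma_S\|_1\ge0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}
We may assume $\|v\|_{L^2}=1$. Fix a small $\eps'>0$ and a large integer $T$, and put $q_t=t/T$. Let $\varphi(\cdot\,;\nu)$ be the $N(0,\nu)$ density, and let $G\sim N(0,1)$. For $0\le t<T$, define $\psi_t(z)=\varphi(z;1-q_t)/\zeta(q_t)$. A Gaussian integral gives
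\[
\E\,\varphi(\sqrt q\,G;1-q)^2=\frac1{2\pi\sqrt{1-q^2}}=\zeta(q)^2,\qquad\text{so}\qquad\E\,\psi_t(\sqrt{q_t}\,G)^2=1 .
\]
By Lemma~\ref{lem:chain}, whp
\begin{equation}\label{eq:ulln}
\max_{t<T}\sup_{\|a\|\le2}\Big|\frac1n\sum_iv_i^2\psi_t(a^T\xi_i)^2-\E\,\psi_t(\|a\|G)^2\Big|=o(1).
\end{equation}
Fix data for which \eqref{eq:ulln} holds, together with the conclusion of Lemma~\ref{lem:ellipsoid} for $\eps'$. All randomness below belongs to the construction.

\medskip\noindent\underline{\emph{A random neuron:}}
Let $\gamma=(2-2\eps')\sqrt{p/n}$ and $a_0=0$. Given $a_t$, set $r_i=\gamma v_i\psi_t(a_t^T\xi_i)$. If $\|r\|>(2-\eps')\sqrt p$, reset $r$ to zero. In either case $\|r\|_\infty=O(\gamma)\le p^{-\eps_0/3}$. Let $\Sigma$ be the matrix of least norm provided by Lemma~\ref{lem:ellipsoid}, and draw $a_{t+1}\sim N(a_t,\Sigma/T)$.

Since $\tr\Sigma=1$ and $\Sigma\preceq(K/p)I$, the process $\|a_t\|^2-q_t$ is a martingale with variance $O(1/p)$. By \eqref{eq:ulln}, the probability of a reset is therefore $o(1)$.

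\medskip\noindent\underline{\emph{Its mean activation:}}
Fix $i$ and let $M_t=a_t^T\xi_i$. Then $M_{t+1}=M_t+\sqrt{(1+r_i)/T}\,G_t$, where $G_t$ is standard Gaussian and independent of the past. So $M_t$ is within $O(\gamma)$ in $L^2$ of an $N(0,q_t)$ variable, uniformly in $i$.

Let $U(z,\nu)=\E\sigma(z+\sqrt\nu G)$. Then $\partial_\nu U=\frac12\varphi(z;\nu)$, and $\partial_\nu^2U$ is bounded for $\nu\ge1/(2T)$. Hence
\begin{align*}
\E[U(M_{t+1},1-q_{t+1})\mid a_t]&=U(M_t,1-q_t+r_i/T)\\
&=U(M_t,1-q_t)+\frac{r_i}{2T}\,\zeta(q_t)\psi_t(M_t)+O(\gamma^2).
\end{align*}
Take expectations and sum over $t$. Uniformly in $i$,
\[
\E\,\sigma(a_T^T\xi_i)=U(0,1)+\frac\gamma2\big(\kappa_Tv_i+o(1)\big),\qquad\kappa_T=\frac1T\sum_{t<T}\zeta(q_t).
\]
Since $\zeta$ is increasing and integrable, $\kappa_T\to\kappa$ as $T\to\infty$.

\medskip\noindent\underline{\emph{Sampling:}}
Call this neuron $a^+$, and let $a^-$ be the one built from $-v$. Then
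\[
\frac{\E\sigma(\xi_i^Ta^+)-\E\sigma(\xi_i^Ta^-)}{\gamma\kappa_T}=v_i+o(1).
\]
Replace each expectation by an average over $\lfloor N/2\rfloor$ independent copies. The variables $\xi_i^Ta^\pm$ are uniformly sub-Gaussian. So the largest error over $i$ is $O_P(\gamma^{-1}\sqrt{\log n/N})=o_P(1)$.

Since $\E(\|a^\pm\|^2-1)^2=O(1/p)$, the cost is
\[
\sum_j|c_j|\|a_j\|=\frac{2+o_P(1)}{\gamma\kappa_T}=\frac{\kappa+o_P(1)}{(1-\eps')\kappa_T}\,\alpha .
\]
Choose $\eps'$ small and $T$ large, and fix a successful draw.\qed

\section{Proofs for Section \ref{sec:main}}\label{sec:proofs}

\subsection{The dual of the offset UFM}
Both losses have the form $\ell(z,y)=\sup_{b\in\mathcal B_y}[\ell^\circ(b,y)-\inp bz]$.
\begin{itemize}
\item For \eqref{eq:svm}, $\mathcal B_y=\{b\perp\ones:\ b[c]\le0\text{ for }c\ne y\}$ and $\ell^\circ(b,y)=b[y]$.
\item For \eqref{eq:ce}, $\mathcal B_y$ consists of $b=(e_y-q)/\la_0$ with $q$ a probability vector, and $\ell^\circ$ is the entropy of $q$ divided by $\la_0$.
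\end{itemize}
A \emph{certificate} is a bounded measurable $b(s,y)\in\mathcal B_y$ with $\E[b\mid s]=0$. Define
\[
\Dc(W_0,b)=\tfrac12\|W_0\|^2+\E\,\ell^\circ(b,y)-\tfrac12\E\|W_0b\|^2,\qquad\gap(z,y,b)=\ell(z,y)-\ell^\circ(b,y)+\inp bz .
\]
The function $\Dc$ depends on $W_0$ only through $W_0^TW_0$, and $\gap\ge0$ for $b\in\mathcal B_y$. Averaging over $y$ given $s$ removes the offset. Hence every certificate satisfies
\begin{equation}\label{eq:weak}
\Jc(W_0,h,g)-\Dc(W_0,b)=\tfrac12\E\|h-W_0b\|^2+\E\gap(W_0^Th+g,y,b).
\end{equation}

\begin{lemma}\label{lem:dual}
For every $W_0$, $\inf_{h,g}\Jc(W_0,h,g)=\sup_b\Dc(W_0,b)$, where $b$ ranges over certificates. If finite, the infimum is attained, and it is also approached by bounded $h,g$.
\end{lemma}
\begin{proof}
Fix $s$ and write $\eta=\eta(s)$. Finite-dimensional convex duality gives
\[
\inf_{(h_c),g}\sum_c\eta_c\big[\ell(W_0^Th_c+g,c)+\tfrac12\|h_c\|^2\big]
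=\sup_{b_c\in\mathcal B_c,\ \sum_c\eta_cb_c=0}\ \sum_c\eta_c\big[\ell^\circ(b_c,c)-\tfrac12\|W_0b_c\|^2\big].
\]
Indeed, the loss is either finite or polyhedral. If the left side is infeasible, both sides are $+\infty$ by Farkas' lemma. Feasibility does not depend on $s$. When feasible, the left side is coercive in $((h_c),Pg)$ because all $\eta_c>0$, so it is attained.

Both integrands are normal. Thus pointwise minimizers can be chosen measurably \cite[Theorem 14.37]{RW}. Also, optimization over bounded measurable functions commutes with integration, provided one such function is feasible \cite[Theorem 14.60]{RW}. A constant feasible point serves for the left side, and $b=0$ for the right.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\noindent\underline{\emph{Upper bound:}}
Fix $\eps>0$. Choose $W_0$ and bounded $h,g$ with $\Jc(W_0,h,g)\le\ps+\eps$.

If the last coordinate of $s$ is $1$, the bounded ramps $\sigma(u^Ts)-\sigma(u^Ts-1)$ span a dense subspace of $L^2$ \cite[Theorem 1]{hornik}. So a fixed bounded network $\tilde g(s)$ satisfies $\|g-\tilde g\|_{L^2}\le\eps$.

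If $s=0$, take $\tilde g=g$, a constant. For $a\sim N(0,I/p)$ we have $\E_a\sigma(a^T\xi_i)=\|\xi_i\|/\sqrt{2\pi p}$, which tends to $(2\pi)^{-1/2}$ uniformly in $i$. Averaging $\lfloor d/2\rfloor\gg\log n$ such neurons realizes $\tilde g$ on all examples up to $o_P(1)$. In both cases the cost is $O_P(1)=o_P(\alpha)$.

Let $w^1,\dots,w^k$ be the rows of $W_0$. The remaining logits are
\[
\sum_lw^l\,h[l]+\sum_ce_c\,(g-\tilde g)[c].
\]
Apply Proposition~\ref{prop:upper} to these $2k$ scalar functions with $N=\lfloor d/(4k)\rfloor$. Rescale each neuron so that its incoming and outgoing weights have equal norms. The resulting network satisfies
\[
\frac{\|W\|^2+\|A\|^2}{2\alpha}\le\sum_l\|w^l\|\,\|h[l]\|_{L^2}+C\eps\le\tfrac12\|W_0\|^2+\tfrac12\E\|h\|^2+C\eps .
\]
Its logits are within $C\eps$ of $W_0^Th+g$ on every example. For \eqref{eq:ce}, use that CE is Lipschitz, and the law of large numbers. For \eqref{eq:svm}, multiply the network by $1+C\eps$ to restore feasibility. Thus $\inf J_n\le\ps+o_P(1)$.

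\medskip\noindent\underline{\emph{Certificates apply to the network:}}
Take a near-minimizer. Put $\bar W=\alpha^{-1/2}W$, $\bar A=\alpha^{-1/2}A$ and $\bar\Delta_c=\alpha^{1/2}\Delta e_c$. By the upper bound, $J_n$, $\|\bar W\|$ and $\|\bar A\|$ are bounded whp.

Fix a certificate $b$ and a class $c$, and let $\phi=1\{y=c\}/\pi_c$. Apply \eqref{eq:neuron} to the $j$-th rows of $\bar A$ and $\bar W$, with a number $\tau_j$, and sum over $j\in[d]$. Let $D\in\R^d$ collect the values of $D_\phi$ at the rows of $\bar A$. For all $\tau\in\R^d$,
\[
\frac1n\sum_i\omega_i\inp{b_i}{f(x_i)}+\big\langle\tau,\ D-\bar W\E[b\mid y=c]\big\rangle
\le\tfrac12\|\bar A\|^2+\tfrac12\E\|\bar Wb\|^2+\tfrac8{\pi_c}\|\tau\|^2+\eps\|\bar W\|^2 ,
\]
where expectations are over a fresh example. Optimize over $\tau$.

Write $\gap_i=\gap(f(x_i),y_i,b_i)$. Since $\ell\ge0$ and $\omega_i\to1$ uniformly,
\[
\frac1n\sum_i\ell(f(x_i),y_i)=\E\,\ell^\circ(b,y)-\frac1n\sum_i\omega_i\inp{b_i}{f(x_i)}+\frac1n\sum_i\omega_i\gap_i+o_P(1).
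\]
Combining the two displays and letting $\eps\downarrow0$ yields
\begin{equation}\label{eq:key}
J_n\ge\Dc(\bar W,b)+\frac1n\sum_i\big(\tfrac12\gap_i^+-2\gap_i^-\big)+\frac{\pi_c}{32}\big\|D-\bar W\E[b\mid y=c]\big\|^2-o_P(1).
\end{equation}
Here $\gap_i^\pm$ are the positive and negative parts, and $\gap_i^-=0$ for certificates. For \eqref{eq:svm}, the derivation did not use the signs of $b$. So \eqref{eq:key} then holds for every bounded $b\perp\ones$ with $\E[b\mid s]=0$.

Taking $b=0$ in \eqref{eq:key} shows that $D$ is bounded whp. Moreover,
\[
D=\frac{n_c}{n\pi_c}\bar\Delta_c+\alpha\Big(\frac{n_c}{n\pi_c}-1\Big)\E[\sigma(\bar Ax)\mid y=c].
\]
The last term is $O_P(\alpha n^{-1/2}\|\bar A\|)=o_P(1)$. Hence $D$ can be replaced by $\bar\Delta_c$ in \eqref{eq:key}.

\medskip\noindent\underline{\emph{Passing to the limit:}}
Choose a countable $L^2$-dense family of certificates. It suffices in Lemma~\ref{lem:dual}, since $\Dc(W_0,\cdot)$ is $L^2$-continuous on certificates. Every subsequence has a further subsequence along which the upper bound and \eqref{eq:key} hold with errors tending to zero almost surely, for all $c$ and all $b$ in this family.

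Fix such a realization. Consider any further subsequence on which $\bar W^T\bar W$ converges, and write the limit as $W_0^TW_0$ with $W_0\in\R^{k\times k}$. Then
\[
\liminf J_n\ge\Dc(W_0,b),\qquad\ps\ge\limsup J_n\ge\Dc(W_0,b)+\frac{\pi_c}{32}\limsup\big\|\bar\Delta_c-\bar W\E[b\mid y=c]\big\|^2 .
\]
By Lemma~\ref{lem:dual}, $\sup_b\Dc(W_0,b)\ge\ps$. So equality holds, $J_n\to\ps$, and $W_0$ belongs to a minimizer $(W_0,h,g)$ of \eqref{eq:ufm}.

Let $b$ run through a maximizing sequence. By \eqref{eq:weak}, $W_0b\to h$ in $L^2$. By the last display, $\limsup\|\bar\Delta_c-\bar W\E[b\mid y=c]\|\to0$. Together these give $\Gb_n\to\Gb(W_0,h)$. Since the subsequences were arbitrary, both statements follow.\qed

\subsection{Proof of Theorem \ref{thm:SEL}}
Write $\delta=e_y-\eta(s)$. The triple
\begin{equation}\label{eq:cand}
W_0=\mathbf C^{1/4},\qquad h=\mathbf C^{-1/4}\delta,\qquad g=P\eta(s)
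\end{equation}
has logits $Pe_y$ and cost $\tr\mathbf C^{1/2}$. Also $\E[b_*\mid s]=0$, $\E b_*b_*^T=P$ and $\E\,b_*[y]=\E\inp{b_*}\delta=\tr\mathbf C^{1/2}$. Hence, for every $W_0$,
\begin{equation}\label{eq:dstar}
\Dc(W_0,b_*)=\tr\mathbf C^{1/2}+\tfrac12\|W_0(I-P)\|^2 .
\end{equation}
For feasible logits $z$, define the slack vector $u\ge0$ by $u[y]=0$ and $u[c]=z[y]-z[c]-1$ for $c\ne y$. Then
\begin{equation}\label{eq:slack}
Pz-Pe_y=-Pu,\qquad\gap(z,y,b_*)=\inp{b_*}{Pz-Pe_y}=-\sum_{c\ne y}b_*[c]\,u[c].
\end{equation}

\medskip\noindent\underline{Proof of (i):}
Here $b_*$ is a certificate, so $\ps=\tr\mathbf C^{1/2}$. By \eqref{eq:weak}, \eqref{eq:dstar} and \eqref{eq:slack}, every minimizer has $W_0=W_0P$, $h=W_0b_*$ and zero slack. Thus $W_0^TW_0b_*+Pg=Pe_y$. Subtracting the conditional mean given $s$ yields $W_0^TW_0\mathbf C^{-1/2}\delta=\delta$. The values of $\delta$ span $\ones^\perp$, so $W_0^TW_0=\mathbf C^{1/2}$.

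Next, $\E[\delta e_y^T]=\mathbf C$ gives $\E[h\mid y=c]=W_0\mathbf C^{1/2}e_c/\pi_c$. Theorem~\ref{thm:main} now gives the limit of $\Gb_n$.

By \eqref{eq:key} and \eqref{eq:dstar}, $\frac1n\sum_i\gap_i\to0$. By \eqref{eq:slack}, $\gap_i\ge|\Gamma|\,\|Pf(x_i)-Pe_{y_i}\|$. Hence $\dev_n\to0$. Finally,
\[
\E[Pf(x)\mid y=c]=PW^T\mu_c-PW^T\Delta e_c\to Pe_c-\mathbf Ce_c/\pi_c .
\]
Since $\mathbf C=(W^TW/\alpha)^2+o_P(1)$ and $\alpha^{-2}=\kappa^2p/n$, this is \eqref{eq:test}.

\medskip\noindent\underline{Proof of (ii):}
For some $c$, the event $\mathcal E=\{y\ne c,\ b_*(s,y)[c]>0\}$ has positive probability. In \eqref{eq:cand}, replace $\delta$ by $\delta-t1_{\mathcal E}Pe_c$ with $t>0$, keeping $W_0$ and $g$ fixed. No margin decreases. The cost has derivative $-\E[1_{\mathcal E}\,b_*[c]]<0$ at $t=0$. So $\ps<\tr\mathbf C^{1/2}$.

On the other hand, \eqref{eq:key}, \eqref{eq:dstar} and \eqref{eq:slack} give
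\[
\ps+o_P(1)\ge\tr\mathbf C^{1/2}-2\sup\|b_*\|\cdot\dev_n .
\]
Thus $\dev_n$ is whp bounded away from zero.\qed

\subsection{Proofs of the corollaries}
\noindent\underline{Corollary \ref{cor:random}:}
Here $\mathbf C=\Pi-\pi\pi^T$ and $e_y-\pi=\mathbf Ce_y/\pi_y$, so $b_*=\mathbf C^{1/2}e_y/\pi_y$. The matrix $Q=I-\mathbf C$ has positive entries and spectrum in $[0,1]$. The binomial series gives $\mathbf C^{1/2}=I-\sum_{j\ge1}c_jQ^j$ with all $c_j>0$. So every off-diagonal entry of $\mathbf C^{1/2}$ is negative, and $\Gamma<0$.

The test means do not depend on the class. Also $\sum_c\frac{n_c}n\bar\Delta_c\to0$ by Theorem~\ref{thm:SEL}, because $\mathbf C\Pi^{-1}\pi=0$. So the $i$-th column of $\alpha^{1/2}M$ is $\bar\Delta_{y_i}+o_P(1)$.

The centered SEL matrix $Z$ has columns $e_{y_i}-\pi+o_P(1)=\mathbf C\Pi^{-1}e_{y_i}+o_P(1)$, all orthogonal to $\ones$, and $ZZ^T/n\to\mathbf C$. Substitute these into $V\Lambda V^T=(ZZ^T)^{1/2}$ and $U\Lambda U^T=Z^T(ZZ^T)^{-1/2}Z$. Comparing with Theorem~\ref{thm:SEL}(i), and using $\alpha=\sqrt n/(\kappa\sqrt p)$, gives the three formulas.

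\medskip
For the other two corollaries we use the following fact. \emph{Let $k\ge3$, and let $L$ be symmetric with $L\ones=0$. If $L$ is not a multiple of $P$, then $L[c,y]>L[c,t]$ for some distinct $c,y,t$.} Indeed, otherwise the off-diagonal entries in each row are equal. By symmetry they are then all equal, so $L$ is a multiple of $P$.

\medskip\noindent\underline{Corollary \ref{cor:noise}:}
Given $t$, the covariance of $e_y$ is $\nu(1-\nu)Pe_te_t^TP+\frac\nu kP$. Hence
\[
\mathbf C=\nu\,P\diag\big((1-\nu)\tau+\tfrac1k\ones\big)P .
\]
The SELI classifier Gram matrix for class sizes $(n_c)$ is $(\hat Z\hat Z^T)^{1/2}=(P\diag(n_c)P)^{1/2}$. This identifies the limit in (i).

With $L_\nu=(\mathbf C/\nu)^{-1/2}$, we have $\sqrt\nu\,b_*[c]=L_\nu[c,y]-(1-\nu)L_\nu[c,t]$. As $\nu\to1$, $L_\nu\to\sqrt kP$, so this tends to $-1/\sqrt k$ for $c\ne y$. If $\tau$ is uniform, then $\mathbf C\propto P$, and $b_*[c]$ is a positive multiple of $-\eta_c<0$. In both cases $\Gamma<0$.

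As $\nu\to0$, $L_\nu\to L_0=(P\diag(\tau+\frac1k\ones)P)^{-1/2}$. If $L_0$ were a multiple of $P$, then $\tau_c+\tau_{c'}$ would be the same for all $c\ne c'$. For $k\ge3$ this forces $\tau$ to be uniform. The fact above now gives (ii).

\medskip\noindent\underline{Corollary \ref{cor:gmm}:}
The log-odds are affine in $s'$. By affine independence of the means, their law has full support. So $\eta(s)$ lies in any neighborhood of any vertex $e_t$ with positive probability.

If the weights $\E[\eta_c\eta_{c'}]$ are not all equal, then $L=\mathbf C^{-1/2}$ is not a multiple of $P$. Choose $c,y,t$ as in the fact above. For $\eta(s)$ near $e_t$, $b_*(s,y)[c]$ is near $L[c,y]-L[c,t]>0$. Hence $\Gamma>0$.\qed

\end{document}
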